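# A VARIABLE METRIC METHOD FOR MINIMAX PROBLEMS THAT USES ONLY AGGREGATE GRADIENTS

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

We study the minimization of a maximum of finitely many smooth functions, possibly under smooth constraints. The direction finding subproblem of (Kiwiel 1981) yields an aggregate gradient $p^k$, which stands for the gradient $L_x(x^k,\lambda^k)$ of a Lagrangian. Quasi-Newton theory calls for the vector $L_x(x^{k+1},\lambda^{k+1})-L_x(x^k,\lambda^{k+1})$. Having no counterpart of its second term, Kiwiel updated the metric along $p^{k+1}-p^k$, in which the two multipliers differ. We ask whether aggregate gradients alone carry enough information for superlinear convergence. We answer this for methods that linearize all the functions and take full steps.

The difference of aggregates fails as a secant vector. Take any update of the Broyden family with bounded parameters, BFGS and DFP included, and solve the subproblem again after each update. We construct a maximum of two strongly convex $C^\infty$ functions of two variables on which this method is not even two-step Q-superlinear. The failure occurs from points arbitrarily near the solution and matrices arbitrarily near the exact Hessian.

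The difference does satisfy a secant *inequality* in the direction of the next step, and this is enough. We derive from it a positive definite update that uses only the last two steps. Suppose that the second derivatives are Lipschitz, the multiplier is unique and the strong second order sufficient condition holds. Then the resulting method converges locally and Q-superlinearly from every positive definite initial matrix, with an explicit rate. The Hessian of the Lagrangian may be indefinite, strict complementarity may fail, and no penalty parameter is used.

The neighbourhood of convergence depends on the initial matrix. Constraints are linearized in the ordinary way, so the iterates need not be feasible. We do not treat the moving distance function of the method of centres, or bundles of gradients collected at different points.

Sec. 2 establishes the secant inequality. The method is stated in sec. 3, compared with earlier work in sec. 4 and analyzed in sec. 5. The counterexample occupies sec. 6.

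## 2. DEFINITIONS AND PRELIMINARY RESULTS

All metric matrices are symmetric. For a positive definite $A$ we write $H=A^{-1}$ and $|u|_A=\langle Au,u\rangle^{1/2}$. Let $c:\mathbb R^N\to\mathbb R^n$ be smooth, with Jacobian $c'$. Let $\Lambda\subset\mathbb R^n$ be a nonempty convex polyhedron, and let $\mathcal N(\lambda)$ be its normal cone at $\lambda$. The problem is to minimize

$$(2.1)\qquad F(x)=\sup_{\lambda\in\Lambda}L(x,\lambda),\qquad L(x,\lambda)=\langle\lambda,c(x)\rangle .$$

If $\Lambda$ is the unit simplex, then $F=\max_i c_i$. A further factor $\mathbb R_+$ in $\Lambda$ adds an inequality constraint, and a factor $\mathbb R$ adds an equality constraint. Thus (2.1) includes the general nonlinear program.

The direction finding subproblem at $x$ is

$$(2.2)\qquad \text{minimize}_d\quad \sup_{\lambda\in\Lambda}\langle\lambda,c(x)+c'(x)d\rangle+\tfrac12|d|_A^2 ,$$

and its dual is

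$$(2.3)\qquad \text{minimize}_{\lambda\in\Lambda}\quad \tfrac12|c'(x)^T\lambda|_H^2-\langle\lambda,c(x)\rangle .$$

If $\lambda$ solves (2.3), put

$$(2.4)\qquad p=c'(x)^T\lambda,\qquad d=-Hp,\qquad u=c(x)+c'(x)d .$$

The optimality condition for (2.3) is $u\in\mathcal N(\lambda)$, and it shows that $d$ is the unique solution of (2.2). We write $d=d(x,A)$ and call $p=p(x,A)$ the aggregate gradient.

Fix a point $\hat x$, and put $J=c'(\hat x)$ and $\hat u=c(\hat x)$. A multiplier at $\hat x$ is a vector $\hat\lambda\in\Lambda$ with $J^T\hat\lambda=0$ and $\hat u\in\mathcal N(\hat\lambda)$. We call $\hat x$ *regular* if

- $c$ has Lipschitz second derivatives near $\hat x$;
- there is exactly one multiplier $\hat\lambda$;
- $W=L_{xx}(\hat x,\hat\lambda)$ is positive definite on $T=\{d: Jd\in\operatorname{span}\mathcal N(\hat\lambda)\}$.

In the examples above, $T$ consists of the directions orthogonal to the gradients of the equality constraints and of all functions with positive multipliers. The last requirement is therefore the usual strong second order sufficient condition.

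Let $P$ be the orthogonal projector onto $T^\perp$. Fix $\rho$ so large that $\hat A=W+\rho P$ is positive definite, and define

$$(2.5)\qquad D(A)=\operatorname{tr}(\hat AH)-\ln\det(\hat AH)-N .$$

This function is nonnegative, and its level sets are compact sets of positive definite matrices. Neither $\hat A$ nor $D$ is known to the algorithm.

**LEMMA 2.1.** *Let $\hat x$ be regular and let $\mathcal A$ be a compact set of positive definite matrices. There are $\delta,C>0$ such that the following hold for all $A,A'\in\mathcal A$ and all $x,x'$ within distance $\delta$ of $\hat x$. Problem (2.3) has a solution, and*

$$(2.6)\qquad C^{-1}|x-\hat x|\le|d(x,A)|\le C|x-\hat x| .$$

*Moreover, with $z=x'+d(x',A')-x-d(x,A)$ and $\varepsilon=\max\{|x-\hat x|,|x'-\hat x|\}$,*

$$(2.7)\qquad \langle\hat A(x'-x),z\rangle\le\langle p(x',A')-p(x,A),z\rangle+C\varepsilon^3 .$$

*Proof.* Below, $C$ denotes various constants depending only on the problem, $\hat A$ and $\mathcal A$.

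(A) Let $\varepsilon=|x-\hat x|$ be small. For $\lambda\in\Lambda$ put $\mu=\lambda-\hat\lambda$, $r=-\langle\hat u,\mu\rangle\ge0$ and $p=c'(x)^T\lambda$. The multipliers at $\hat x$ are the points of $\Lambda$ with $J^T\lambda=0$ and $r\le0$, and $\hat\lambda$ is the only one.

The distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities (Hoffman 1952). Hence $|\mu|\le C(|J^T\lambda|+r)$. Since $|J^T\lambda|\le|p|+C\varepsilon(1+|\mu|)$, we obtain

$$|\mu|\le C(|p|+r+\varepsilon).$$

Suppose that the objective of (2.3) is no larger at $\lambda$ than at $\hat\lambda$. Then

$$\tfrac12|p|_H^2+r\le\tfrac12|c'(x)^T\hat\lambda|_H^2+\langle c(x)-\hat u,\mu\rangle\le C\varepsilon^2+C\varepsilon(|p|+r+\varepsilon).$$

This gives $|p|^2+r\le C\varepsilon^2$, and then $|\mu|\le C\varepsilon$. So (2.3) has a nonempty compact level set, and hence a solution. Every solution satisfies $|\mu|+|d|\le C\varepsilon$. As $\Lambda$ is polyhedral, we also have $u\in\mathcal N(\lambda)\subset\mathcal N(\hat\lambda)$ for small $\varepsilon$.

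(B) Now let $\varepsilon$ be as in (2.7), and mark the quantities at $x'$ by primes. By (A) and Taylor's formula,

$$(2.8)\qquad p'-p=W(x'-x)+J^T(\lambda'-\lambda)+O(\varepsilon^2),\qquad u'-u=Jz+O(\varepsilon^2).$$

The normal cone mapping is monotone, and both $\lambda'-\lambda$ and $z$ are $O(\varepsilon)$. Therefore

$$0\le\langle\lambda'-\lambda,u'-u\rangle=\langle p'-p-W(x'-x),z\rangle+O(\varepsilon^3).$$

Since $u'-u\in\operatorname{span}\mathcal N(\hat\lambda)$, the second relation in (2.8) gives $|Pz|\le C\varepsilon^2$. Replacing $W$ by $\hat A$ thus costs $O(\varepsilon^3)$, which proves (2.7).

(C) By (A), $d$ and $p$ vanish at $\hat x$. Apply (2.7) to the points $\hat x$ and $x$, and use $|p|\le C|d|\le C\varepsilon$. This gives $|x-\hat x|_{\hat A}^2\le C\varepsilon|d|+C\varepsilon^3$ with $\varepsilon=|x-\hat x|$. The lower bound in (2.6) follows for small $\varepsilon$. ∎

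## 3. THE ALGORITHM

Choose a point $x^0$ and a positive definite matrix $A_0$. Put $A_1=A_0$ and $k=0$.

*Step 1 (Direction finding).* Compute $p^k=p(x^k,A_k)$ and $d^k=-H_kp^k$. If $d^k=0$, stop.

*Step 2 (Full step).* Put $x^{k+1}=x^k+d^k$.

*Step 3 (Metric updating).* If $k\ge1$, put $a_k=|d^{k-1}|_{A_k}$, $b_k=|d^k|_{A_k}$ and

$$(3.1)\qquad H_{k+1}=H_k+\frac{d^{k-1}(d^k)^T+d^k(d^{k-1})^T}{8\,a_k\max\{a_k,b_k\}},\qquad A_{k+1}=H_{k+1}^{-1}.$$

Increase $k$ by one and return to Step 1.

## 4. REMARKS ON THE ALGORITHM

An iteration solves one convex quadratic program and spends $O(N^2)$ further operations on (3.1). The method is invariant under affine changes of variables. Outside the subproblem it uses no multipliers, active sets or individual gradients.

The term $J^T(\lambda'-\lambda)$ in (2.8) is the error caused by the mismatch of multipliers. It can be as large as the curvature term, but its product with the next step has a known sign. Indeed, for $x=x^{k-1}$ and $x'=x^k$ we have $z=d^k$. Up to third order terms, (2.7) then says that

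$$\langle\hat Ad^{k-1},d^k\rangle\le\langle p^k-p^{k-1},d^k\rangle .$$

On the other hand,

$$(4.1)\qquad \langle A_{k-1}d^{k-1},d^k\rangle=\langle p^k-p^{k-1},d^k\rangle+|d^k|_{A_k}^2 .$$

So a step that is not short compared with its predecessor exhibits a hyperplane separating $A_{k-1}$ from $\hat A$. Formula (3.1) moves the matrix towards that hyperplane.

The numerator in (3.1) equals

$$\tfrac12(d^k+d^{k-1})(d^k+d^{k-1})^T-\tfrac12(d^k-d^{k-1})(d^k-d^{k-1})^T .$$

When $A_k=A_{k-1}$, the negative term is a space dilation along $p^k-p^{k-1}$, which is the update of (Kiwiel 1981). The positive term adds a contraction along $p^k+p^{k-1}$.

We now compare with results that use matched multipliers. For positive definite $W$, the DFP and BFGS methods converge Q-superlinearly from accurate initial matrices (Han 1976; Boggs, Tolle and Wang 1982). Bonnans (1994) removed strict complementarity from the local theory. He needs only the ordinary second order condition, but his matrices need not be positive definite.

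For indefinite $W$, the results with positive definite matrices that we know are as follows.

- Powell (1978) and Byrd, Tapia and Zhang (1992) obtain R-superlinear rates for runs that are assumed to converge.
- Reduced Hessian methods are two-step Q-superlinear and use a basis of the tangent space (Nocedal and Overton 1985; Byrd and Nocedal 1991).
- Tapia (1988) obtains one-step Q-superlinear convergence for equality constraints, given a sufficiently large augmentation parameter and an accurate initial matrix.

Theorem 5.1 gives the one-step rate without these restrictions, and from less information.

Differences of proximal residuals have been used as secant vectors by Lemaréchal and Sagastizábal (1997) and by Themelis, Stella and Patrinos (2018). In the latter work the proximal metric is fixed, and the superlinear rate requires a residual that is differentiable at the solution.

The main analytical devices below are borrowed. For one smooth function, (3.1) is a symmetrized, affine invariant relative of the hypergradient rule of Almeida et al. (1999). Chu et al. (2025) proved that rule superlinear on smooth strongly convex functions, and Zhang, Gao and Udell (2026) study online scaling for splitting methods. Jiang, Jin and Mokhtari (2023) treat Hessian updating as online learning. The potential (2.5) comes from Byrd and Nocedal (1989), and Rodomanov and Nesterov (2022) derive rates of the form $(C/k)^{k/2}$ from such potentials. Our contribution is the use of (2.7) in place of a secant equation, together with the proof that the equation itself fails. We have made no numerical tests.

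## 5. CONVERGENCE

**THEOREM 5.1.** *Let $\hat x$ be regular, let $A_0$ be any positive definite matrix, and let $\Delta>D(A_0)$. If $x^0$ is close enough to $\hat x$, then the algorithm is well defined, $D(A_k)\le\Delta$ for all $k$, and*

$$(5.1)\qquad |d^k|_{A_k}\le e^{4\Delta}\Big(\frac{9\Delta}{k}\Big)^{k/2}|d^0|_{A_0}\qquad\text{for }k\ge1 .$$

*Either the algorithm stops at $\hat x$, or $x^k\to\hat x$ and*

$$\sum_{k}\frac{|x^{k+1}-\hat x|^2}{|x^k-\hat x|^2}<\infty .$$

*In particular, the convergence is Q-superlinear.*

*Proof.* Put $q_k=b_k/a_k$ and $m_k=\min\{1,q_k\}$ for $k\ge1$, with $m_0=0$ and $b_0=|d^0|_{A_0}$. The coefficient of the numerator in (3.1) is $\theta_k=m_k/(8a_kb_k)$.

(A) We first examine one update. Let $\gamma_k=\langle A_kd^{k-1},d^k\rangle/(a_kb_k)\in[-1,1]$. The nonzero eigenvalues of $A_k^{1/2}H_{k+1}A_k^{1/2}-I$ are among the numbers $z_\pm=m_k(\gamma_k\pm1)/8$. These satisfy

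$$|z_\pm|\le\frac{m_k}4,\qquad z_++z_-=2\theta_k\langle A_kd^{k-1},d^k\rangle,\qquad z_+^2+z_-^2\le\frac{m_k^2}{16}.$$

Hence $H_{k+1}$ is positive definite, and

$$(5.2)\qquad (1-m_k/4)A_{k+1}\preceq A_k\preceq(1+m_k/4)A_{k+1}.$$

The update adds $2\theta_k\langle\hat Ad^{k-1},d^k\rangle$ to $\operatorname{tr}(\hat AH)$ and multiplies $\det H$ by $(1+z_+)(1+z_-)$. Since $-\ln(1+z)\le-z+z^2$ for $|z|\le1/4$, we get

$$(5.3)\qquad D(A_{k+1})-D(A_k)\le2\theta_k\langle(\hat A-A_k)d^{k-1},d^k\rangle+m_k^2/16 .$$

(B) Suppose that for $k=1,\dots,l$ and some $\eta_k\ge0$,

$$(5.4)\qquad \langle\hat Ad^{k-1},d^k\rangle\le\langle p^k-p^{k-1},d^k\rangle+\eta_ka_k^2 .$$

By (4.1), and by (5.2) with index $k-1$,

$$\langle(\hat A-A_k)d^{k-1},d^k\rangle\le-b_k^2+\tfrac14m_{k-1}a_kb_k+\eta_ka_k^2 .$$

Insert this in (5.3) and use $2\theta_ka_k^2\le1/4$ to obtain

$$D(A_{k+1})-D(A_k)\le-\tfrac14m_kq_k+\tfrac1{16}m_k(m_{k-1}+m_k)+\tfrac14\eta_k .$$

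We have $\sum m_k(m_{k-1}+m_k)\le2\sum m_k^2\le2\sum m_kq_k$. Summation therefore gives

$$(5.5)\qquad D(A_{l+1})+\frac18\sum_{k=1}^l m_kq_k\le D(A_0)+\frac14\sum_{k=1}^l\eta_k .$$

(C) Suppose in addition that the right side of (5.5) is at most $\Delta$. Then $\sum_{k\le l}m_k^2\le8\Delta$, and the $q_k$ that exceed 1 have sum at most $8\Delta$. The inequality of the arithmetic and geometric means, together with $\ln q\le q/e$, yields

$$\prod_{k=1}^lq_k\le e^{3\Delta}(8\Delta/l)^{l/2}.$$

By (5.2), $a_k\le(1-m_{k-1}/4)^{-1/2}b_{k-1}\le e^{m_{k-1}/6}b_{k-1}$. Also,

$$\tfrac16\sum_{k<l}m_k\le\tfrac16\sqrt{8\Delta l}\le l/18+\Delta .$$

Since $b_k=q_ka_k$ and $8e^{1/9}<9$, estimate (5.1) holds for $k=l$.

(D) It remains to control the $\eta_k$. Apply Lemma 2.1 to $\mathcal A=\{A:D(A)\le\Delta\}$, and write $\varepsilon_k=|x^k-\hat x|$. The norms $|\cdot|_A$, $A\in\mathcal A$, are uniformly equivalent. Hence there is $C_1\ge1$ with the following property. As long as the iterates are within $\delta$ of $\hat x$ and the matrices lie in $\mathcal A$,

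$$\varepsilon_k\le C_1b_k,\qquad b_k\le C_1\varepsilon_k,\qquad \varepsilon_{k+1}\le C_1\varepsilon_k,$$

and (5.4) holds with $\eta_k=C_1\varepsilon_{k-1}$. The last assertion follows from (2.7), because $\varepsilon_k=O(\varepsilon_{k-1})$ and $\varepsilon_{k-1}=O(a_k)$. In particular, the algorithm can stop only at $\hat x$.

Put $\omega_0=1$, $\omega_k=(9\Delta/k)^{k/2}$ and $C_2=C_1^2e^{4\Delta}$. Take $\varepsilon_0$ so small that

$$C_1C_2\,\varepsilon_0\sum_{k=0}^\infty\omega_k<\min\{\delta,\ 4(\Delta-D(A_0))\}.$$

We show by induction on $l$ that $A_0,\dots,A_{l+1}\in\mathcal A$ and $\varepsilon_k\le C_2\omega_k\varepsilon_0$ for $k\le l$. This is true for $l=0$.

Suppose it is true for $l-1$. Then $\varepsilon_l\le C_1\varepsilon_{l-1}<\delta$, so $d^l$ exists. If $d^l=0$, the proof is finished. Otherwise (5.4) holds for $k\le l$, and the right side of (5.5) is at most $\Delta$. Thus $A_{l+1}\in\mathcal A$ by (B), and $\varepsilon_l\le C_1e^{4\Delta}\omega_lb_0\le C_2\omega_l\varepsilon_0$ by (C). This completes the induction.

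Finally, (5.5) gives $\sum\min\{q_k,q_k^2\}<\infty$, and hence $\sum q_k^2<\infty$. By (2.6), $\varepsilon_k/\varepsilon_{k-1}=O(q_k)$. ∎

When the errors $\eta_k$ vanish, no restriction on $x^0$ is needed.

**THEOREM 5.2.** *Let $F(x)=\frac12\langle Wx,x\rangle+g(x)$, where $g$ is closed, proper and convex. Suppose that the symmetric matrix $W$ is positive definite on the subspace $T$ parallel to the affine hull of $\operatorname{dom}g$, and define $\hat A$ and $D$ as before. In Step 1 let $d^k$ minimize*

$$\langle Wx^k,d\rangle+g(x^k+d)+\tfrac12|d|_{A_k}^2,$$

*and put $p^k=-A_kd^k$. Then, for every $x^0$ and every positive definite $A_0$, the algorithm stops at the minimizer of $F$ or converges to it Q-superlinearly. Estimate (5.1) holds with $\Delta=D(A_0)$.*

*Proof.* We have $p^k-Wx^k\in\partial g(x^{k+1})$, and $d^k\in T$ for $k\ge1$. Monotonicity of $\partial g$ therefore gives (5.4) with $\eta_k=0$. By (A)–(C), the matrices and their inverses are bounded, (5.1) holds, and $|d^{k+1}|/|d^k|\to0$ unless the algorithm stops. The last relation implies Q-superlinear convergence to some $\hat x$.

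In either case the final or limit point satisfies $-W\hat x\in\partial g(\hat x)$, since $\partial g$ has a closed graph. As $F$ is strongly convex on its domain, $\hat x$ is the minimizer. ∎

## 6. FAILURE OF SECANT UPDATES

We now use the difference of aggregates in the usual way. Given $x^k$ and $A=A_k$, put

$$(6.1)\qquad s=d(x^k,A),\qquad x^{k+1}=x^k+s,\qquad y=p(x^{k+1},A)-p(x^k,A),$$

$$(6.2)\qquad A_{k+1}=A-\frac{Ass^TA}{\langle As,s\rangle}+\frac{yy^T}{\langle y,s\rangle}+\phi_k\langle As,s\rangle vv^T,\qquad v=\frac{y}{\langle y,s\rangle}-\frac{As}{\langle As,s\rangle}.$$

Then $A_{k+1}s=y$. As in (Kiwiel 1981), the new aggregate is formed in the old metric. Unlike there, the subproblem is solved again in the new metric before the next step is taken.

Call a rule for $\phi_k$ *admissible* if it is a deterministic function of the data met so far, is bounded, and keeps $A_{k+1}$ positive definite whenever $\langle y,s\rangle>0$. The BFGS rule $\phi_k=0$ and the DFP rule $\phi_k=1$ are admissible.

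**THEOREM 6.1.** *For every admissible rule there are strongly convex $C^\infty$ functions $c_1,c_2$ on $\mathbb R^2$ with the following properties. The origin is a regular minimizer of $\max\{c_1,c_2\}$, with $\hat\lambda=(\frac12,\frac12)$ and $W=I$. Every neighbourhood of $(0,I)$ contains a pair $(x^0,A_0)$ from which (6.1)–(6.2) runs forever with $\langle y,s\rangle>0$, and*

$$x^k\to0,\qquad \limsup_{k\to\infty}\frac{|x^{k+2}|}{|x^k|}>0 .$$

*Proof.* (A) We take $c_1=f+h$ and $c_2=f-h$, where

$$f(x)=\tfrac12|x|^2+\chi(x_1),\qquad h(x)=x_2-\psi(x_1).$$

The functions $\chi$ and $\psi$ will be sums of small bumps supported in disjoint intervals of $(0,\infty)$. We shall have $\psi'(x_1)=0$ at every iterate.

Describe a positive definite matrix by the triple $(B,K,S)$, with $B,S>0$, for which

$$|d|_A^2=B(d_1+Kd_2)^2+Sd_2^2 .$$

At an iterate $x$ put $w=x_1+\chi'(x_1)$ and $h=h(x)$. The gradients of $c_1$ and $c_2$ are $(w,x_2\pm1)$. Substitution in (2.4) shows that

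$$(6.3)\qquad d(x,A)=(-w/B+Kh,\ -h),\qquad p(x,A)=(w,\ Kw+Sh),$$

provided that $|Kw+Sh-x_2|\le1$. We verify this proviso in (C).

(B) A *state* consists of an iterate $(\xi,0)$ outside the supports, a matrix $(B,K,S)$ and a number $t$, such that

$$(6.4)\qquad \xi>0,\qquad B>1,\qquad t<0,\qquad 1+tK>0,\qquad R:=K+tS>0 .$$

We describe a cycle of three iterations that leads to another state.

By (6.3), the next iterate is $(\tau,0)$ with $\tau=\xi(1-1/B)\in(0,\xi)$. Fix a bump $\zeta$ that equals 1 near $\tau$ and has a short support. Add $\epsilon\zeta(x_1)$ to $\psi$ and $\beta\epsilon(x_1-\tau)\zeta(x_1)$ to $\chi$, where $\beta=-(2K+1/t)/B$. The other points of the cycle will lie outside all supports. The estimates below refer to $\epsilon\downarrow0$, with the state and $\zeta$ fixed. Since the $\phi_k$ are bounded, they hold whatever values the rule selects.

In the first iteration,

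$$s=(-\xi/B,\,0),\qquad y=(s_1+\beta\epsilon)(1,K)-(0,S\epsilon).$$

For $\epsilon=0$ we would have $v=0$, and (6.2) would give the matrix $(1,K,S)$. The new matrix is therefore $(B_1,K_1,S_1)=(1,K,S)+O(\epsilon)$. The secant equation gives $B_1=1-B\beta\epsilon/\xi$ exactly.

In the second iteration, $w=\tau+\beta\epsilon$ and $h=-\epsilon$. By (6.3), the new iterate $\bar x$ has $\bar x_2=\epsilon$ and

$$\bar x_1=\tau-\frac{\tau+\beta\epsilon}{B_1}-K_1\epsilon=-(B\beta+K)\epsilon+O(\epsilon^2)=(K+1/t)\epsilon+O(\epsilon^2).$$

This number is negative by (6.4). Here $s=(-\tau,0)+O(\epsilon)$. Both $y$ and the product of the current matrix with $s$ equal $-\tau(1,K)+O(\epsilon)$. So the next matrix $(B_2,K_2,S_2)$ is again $(1,K,S)+O(\epsilon)$.

In the third iteration, $w=\bar x_1$ and $h=\epsilon$, so that $s=\epsilon(-1/t,-1)+O(\epsilon^2)$. The new iterate is $(\xi',0)$ with $\xi'=K\epsilon+O(\epsilon^2)$. Put

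$$t'=s_2/s_1=t+O(\epsilon),\qquad R'=K_2+t'S_2=R+O(\epsilon).$$

By (6.3), $y=s_1(1,R')$ exactly. Thus $\langle y,s\rangle=s_1^2(1+t'R')$, which is positive because $1+tR=1+tK+t^2S>0$. For the new matrix $(B',K',S')$, the two components of the secant equation reduce to

$$(6.5)\qquad B'(1+t'K')=1,\qquad K'+t'S'=R' .$$

The second relation is the obstruction. It conserves $K+tS$, so a positive definite matrix cannot bring $K$ below $R'$, whereas the exact Hessian has $K=0$.

From (6.5) we get $K'>R'>0$, $1+t'K'>0$ and $B'>1$. Hence we have reached a new state, with parameters $t'$ and $R'$. The iterate after $(\xi',0)$ is $(\tau',0)$, where $\tau'=|t'|K'\xi'$. Since $R<K<1/|t|$, we have $|\bar x|\le(1+1/|t|)\epsilon+O(\epsilon^2)$ and

$$(6.6)\qquad \frac{\tau'}{|\bar x|}\ge\frac{t^2R^2}{1+|t|}+O(\epsilon).$$

The point $(\tau',0)$ comes two iterations after $\bar x$.

(C) For $\kappa\in(0,\frac12]$, start a run from

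$$(B,K,S)=(1+\kappa,\,2\kappa,\,1),\qquad t=-\kappa,\qquad 0<\xi<\kappa/4 .$$

Then (6.4) holds with $R=\kappa$. Choose the successive values of $\epsilon$ so small that $|t|$ and $R$ stay in $(\kappa/2,2\kappa)$, the numbers $\xi$ decrease, and the iterates tend to zero. For small enough $\epsilon$, the ratio in (6.6) then exceeds $\kappa^4/64$ in every cycle.

Throughout a cycle, $|Kw+Sh-x_2|\le K\xi+O(\epsilon)$, and $K\xi<\xi/|t|<\frac12$. The proviso in (6.3) is therefore satisfied.

(D) We fit the runs with $\kappa=\frac12,\frac13,\frac14,\dots$ into one problem. Schedule them one cycle at a time, so that each run receives infinitely many cycles. In each cycle, first choose the support of $\zeta$. It must avoid the origin, the earlier supports, and every abscissa already generated other than $\tau$, including the pending values $\tau$ of the other runs.

Then choose $\epsilon$ so small that the new abscissae are nearer to zero than all supports and all earlier positive abscissae. Start each new run equally near zero. In this way no bump alters the data at any other iterate.

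Finally, require the two bumps added in the $j$th cycle to have $C^{j+2}$ norms at most $2^{-j-2}$, for $j=1,2,\dots$. Then $\chi$ and $\psi$ are $C^\infty$, all their derivatives vanish at zero, and $|\chi''|+|\psi''|\le\frac12$. Thus $c_1$ and $c_2$ are strongly convex, and the origin has the stated properties. The starting pairs tend to $(0,I)$, and (6.6) completes the proof. ∎

*Remark 6.2.* The BFGS rule can also lose positive definiteness on a problem of the same kind, from pairs arbitrarily near $(0,I)$. The $(2,2)$ entry of $H$ is $1/S$. With $r=s-Hy$, the inverse BFGS formula is

$$H_+=H+\frac{rs^T+sr^T}{\langle y,s\rangle}-\frac{\langle r,y\rangle}{\langle y,s\rangle^2}ss^T .$$

In the third iteration of a cycle, $r=(Ks_2,0)+O(\epsilon^2)$. Hence, for small $\epsilon$,

$$\frac1{S'}=\frac1S+\frac{K|t|^3}{(1+tR)^2}+O(\epsilon)\ge\frac1S+\frac{\kappa^4}{32}.$$

So $S\to0$ while $K>\kappa/2$, and eventually $4S<K^2$. End each run with one cycle in which $t$ is replaced by $-2/K$. In its third iteration,

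$$\langle y,s\rangle=s_1^2\big(-1+4S/K^2+O(\epsilon)\big)<0 .$$

No positive definite matrix satisfies the corresponding secant equation.
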